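\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{Approximation threshold and integrality gaps for multi-item lot-sizing with supplier selection under bounded price spread}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the difficulty of multi-item lot-sizing with supplier selection depends on the price differences between suppliers. Suppose that buying every item at its highest price costs at most $\rho$ times as much as buying it at its lowest price, and let $\gamma(\rho)$ be the root of $\gamma=1+(\rho-1)e^{-\gamma}$. Unless P $=$ NP, no approximation ratio below $\gamma(\rho)$ is possible even for a single period. We show that, for every fixed $\rho>1$, this same ratio is attained in deterministic polynomial time for arbitrary horizons, demands, transaction costs and holding costs. The algorithm rounds a new extended formulation of polynomial size whose integrality gap is exactly $\gamma(\rho)$. Furthermore, we analyze the facility location formulation of C\'ardenas-Barr\'on, Melo and Santos. Its gap is exactly $\gamma(\rho)$ when $\rho\ge 1+e^2$, but is strictly larger when $1<\rho\le 1.87$. Thus a long horizon can weaken that formulation, although it does not change the approximability of the problem. For the price range of the standard benchmark instances, the threshold is $1.378\ldots$
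\end{abstract}

\section{Introduction}

In the multi-item inventory lot-sizing problem with supplier selection (MIILSPSS), a buyer meets known demands for several items over a finite horizon. The buyer pays a transaction cost for each order, a unit price that depends on the item and the supplier, and a holding cost. With unrestricted prices the problem contains set cover. Competing suppliers, however, usually quote comparable prices. In the benchmark instances of \citet{BL05}, for example, all prices lie in $[20,50]$. We ask how well the problem can be approximated when prices differ by a factor of at most $\rho$, and whether the answer gets worse as the horizon grows.

\citet{BL05} introduced the MIILSPSS. \citet{CMS21} proved it NP-hard by a reduction that uses only one period. They also proposed a facility location formulation in the manner of \citet{KB77}, and showed that its relaxation gives the same bound as their $(l,S_j)$-inequalities. In every instance group for which they computed this bound, its average is within $1\%$ of the average best solution value. \citet{LHW21} give structural results, a dynamic program for a special case, and a heuristic. We know of two earlier worst-case guarantees for arbitrary horizons. The greedy algorithm of \citet{Hoc82} has a ratio logarithmic in the number of positive demands. The ratio $\rho$ is obtained by using only the supplier with the lowest transaction cost and applying the algorithm of \citet{WW58}.

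With one period, the MIILSPSS is the uncapacitated facility location problem. For $\rho>1$, let $\gamma(\rho)$ be the unique root of
\begin{equation}\label{eq:gamma}
\gamma=1+(\rho-1)e^{-\gamma}.
\end{equation}
It behaves like $1+(\rho-1)/e$ near $\rho=1$ and like $\ln\rho$ for large $\rho$. \citet{GK99} identified $\gamma(3)\approx1.463$ as the threshold for service costs in $[1,3]$, and their arguments extend to other values of $\rho$. \citet{HMM26}, building on recent work on the $k$-median problem, attain $\gamma(3)$ for all metric instances. These algorithms do not apply to several periods. Service costs then include holding costs, so their ratio is unbounded. They are not metric either, since an order cannot serve an earlier demand.

Inventory relaxations are commonly rounded by laying the fractional orders on a line and choosing well-spaced random points. This was done by \citet{LRSS08} for the one-warehouse multi-retailer problem, and by \citet{NS09} and \citet{BBC15} for joint replenishment with deadlines. Facility location relaxations are often rounded by opening facilities almost independently while keeping a backup for each client \citep{CS03}. We borrow from both methods. The difficulty is that they conflict. Regular spacing controls the holding costs, but it may miss all the cheap suppliers of an item. Independent choices find cheap suppliers, but they may leave long stretches without an order. Running both methods doubles the transaction costs.

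\subsection{Main contributions and organization}

Firstly, we give a deterministic $\gamma(\rho)$-approximation algorithm for arbitrary horizons, which matches the single-period lower bound. It also applies to time-dependent costs. Secondly, we show that the extended formulation behind the algorithm has integrality gap exactly $\gamma(\rho)$. Thirdly, we prove that the facility location formulation has this gap for large $\rho$, but not for small $\rho$. Table~\ref{tab:summary} summarizes the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c}\hline
Price spread & Approximation & Gap of the new & Gap of the facility\\
 & threshold & formulation & location formulation\\\hline
$1<\rho<1+e^{5/4}/4\approx1.873$ & $\gamma(\rho)$ & $\gamma(\rho)$ & in $(\gamma(\rho),\bar\gamma(\rho)]$\\
$1+e^{5/4}/4\le\rho<1+e^2$ & $\gamma(\rho)$ & $\gamma(\rho)$ & in $[\gamma(\rho),\bar\gamma(\rho)]$\\
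$\rho\ge1+e^2\approx8.389$ & $\gamma(\rho)$ & $\gamma(\rho)$ & $\gamma(\rho)$\\\hline
\end{tabular}
\caption{Summary of the results. The bound $\bar\gamma(\rho)<2$ is defined in Theorem~\ref{thm:FLupper}.}
\label{tab:summary}
\end{table}

Section~\ref{sec:def} defines the problem and recalls the lower bound. Section~\ref{sec:ef} presents the new formulation, and Section~\ref{sec:round} shows how to round it. Section~\ref{sec:FL} analyzes the facility location formulation. Section~\ref{sec:concl} concludes.

\section{Problem definition and facility location formulation}\label{sec:def}

There are $NI$ items, $NJ$ suppliers and $NT$ periods. The demand $d^i_k$ for item $i$ in period $k$ must be met without backlogging. Supplier $j$ charges $P_{ij}$ per unit of item $i$, and $O_j$ for each period in which it is used. Holding a unit of item $i$ for one period costs $H_i$. All data are nonnegative, some demand is positive, and there is no initial stock. Let
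\[
p_i=\min_jP_{ij},\qquad \Delta_i=\max_jP_{ij}-p_i,\qquad B=\sum_{i,k}d^i_kp_i,\qquad D=\sum_{i,k}d^i_k\Delta_i .
\]
An instance has \emph{price spread at most $\rho$} if $B+D\le\rho B$. This holds, in particular, if the prices of each item are within a factor $\rho$ of one another.

An \emph{order} is a pair $o=(j,t)$, with cost $f_o=O_j$. Number the orders $1,\dots,n$, where $n=NJ\times NT$, by period and then by supplier. A \emph{demand point} is a pair $w=(i,k)$ with $d_w=d^i_k>0$. We write $p_w=p_i$ and $\Delta_w=\Delta_i$. The orders \emph{eligible} for $w$ are $1,\dots,n_w$, where $n_w=k\times NJ$. For an eligible order $o=(j,t)$, let
\[
c_{wo}=P_{ij}+H_i(k-t),\qquad b_{wo}=p_i+H_i(k-t).
\]
Our upper bounds use only the following properties:
\begin{equation}\label{eq:struct}
p_w\le b_{wo}\le c_{wo}\le b_{wo}+\Delta_w,\qquad b_{w1}\ge b_{w2}\ge\dots\ge b_{wn_w}.
\end{equation}
They therefore hold also for time-dependent costs, with $p_i$ and $\Delta_i$ taken over all suppliers and periods.

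A \emph{plan} is a set of open orders. Each demand point uses its cheapest eligible open order, whose unit cost we denote by $V_w$. The cost of the plan is the sum of $f_o$ over the open orders plus $\sum_wd_wV_w$. Let $z^*$ be the minimum cost. With each demand scaled to one, the relaxation of the facility location formulation of \citet{CMS21} is
\begin{align}
\min\ & z(x,y)=\sum_of_oy_o+\sum_wd_w\sum_{o\le n_w}c_{wo}x_{wo} \label{FL0}\\
&\sum_{o\le n_w}x_{wo}=1,\qquad\text{for all }w,\label{FL1}\\
&0\le x_{wo}\le y_o\le1,\qquad\text{for all }w,\ o,\label{FL2}
\end{align}
where $x_{wo}=0$ for $o>n_w$. Let $\F$ be the polytope \eqref{FL1}--\eqref{FL2}. The \emph{gap} of a relaxation at spread $\rho$ is the supremum, over instances with price spread at most $\rho$, of $z^*$ divided by the value of the relaxation.

\subsection{Hardness of approximation}

Let $\gamma=\gamma(\rho)$ and $\lambda=\gamma-1=(\rho-1)e^{-\gamma}$. Then
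\begin{equation}\label{eq:min}
1+\lambda\beta+(\rho-1)e^{-\beta}\ge\gamma^2\qquad\text{for all }\beta\ge0,
\end{equation}
because the left-hand side is convex and is stationary at $\beta=\gamma$, where it equals $\gamma^2$. The next proof is the argument of \citet{GK99} with $\rho$ in place of $3$, and is included for completeness.

\begin{proposition}\label{prop:hard}
Let $\rho>1$ be rational and $\alpha<\gamma(\rho)$. Unless P $=$ NP, there is no polynomial-time $\alpha$-approximation algorithm for instances with one period and prices in $\{1,\rho\}$.
\end{proposition}
\begin{proof}
For every $\varepsilon>0$, it is NP-hard to approximate set cover on $N$ elements within $(1-\varepsilon)\ln N$ \citep{DS14}. Take a set cover instance and guess its optimal value $k$. Choose $\kappa>1$ such that $\kappa\lambda$ is rational and $\alpha(1+\kappa\lambda)<\gamma^2$.

While $m\ge1$ elements are uncovered, create an item with unit demand for each of them. For each set, create a supplier with transaction cost $\kappa\lambda m/k$, which charges $1$ for its elements and $\rho$ for the others. Then $z^*\le(1+\kappa\lambda)m$. Run the algorithm and add the sets it uses to the cover. If it uses $\beta k$ sets and leaves $\pi m$ elements uncovered, then $1+\kappa\lambda\beta+(\rho-1)\pi<\gamma^2$. Hence $\beta<\gamma^2/\lambda$, and $\pi<e^{-\kappa\beta}$ by \eqref{eq:min}. The values of $\beta$ in all rounds but the last therefore sum to at most $(\ln N)/\kappa$. The cover has at most $k((\ln N)/\kappa+\gamma^2/\lambda)$ sets, which implies P $=$ NP.
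\end{proof}

\section{The skeleton extended formulation}\label{sec:ef}

The new formulation describes, for a bounded number of ranges of orders at a time, the first and the last open order of each range.

A \emph{cell} is a nonempty set of consecutive orders. For an integer $K\ge1$, a \emph{frame} $\Phi$ is a family of at most $K$ disjoint cells. A \emph{skeleton} of $\Phi$ is a subset $Q$ of the union of these cells with at most two orders in each cell. An order $o$ of a cell $C\in\Phi$ is \emph{excluded} by $Q$ unless $o'\le o\le o''$ for some $o',o''\in Q\cap C$. Let $\F_K$ be the set of $(x,y)$ for which, for every frame $\Phi$, the following system in the variables $(x^{\Phi Q},y^{\Phi Q},\zeta^{\Phi Q})$ has a solution:
\begin{align}
&\sum_Q\left(x^{\Phi Q},y^{\Phi Q},\zeta^{\Phi Q}\right)=(x,y,1),\label{S1}\\
&\sum_{o\le n_w}x^{\Phi Q}_{wo}=\zeta^{\Phi Q},\qquad\text{for all }Q,\ w,\label{S2}\\
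&0\le x^{\Phi Q}_{wo}\le y^{\Phi Q}_o\le\zeta^{\Phi Q},\qquad\text{for all }Q,\ w,\ o,\label{S3}\\
&y^{\Phi Q}_o=\zeta^{\Phi Q},\qquad\text{for all }Q\text{ and }o\in Q,\label{S4}\\
&y^{\Phi Q}_o=0,\qquad\text{for all }Q\text{ and }o\text{ excluded by }Q.\label{S5}
\end{align}
This is the disjunctive construction of \citet{Bal85}. It states that $(x,y)$ is a convex combination of points of $\F$ with the following property: on each cell of $\Phi$, either $y$ vanishes, or its first and last positive entries equal one. Every point of $\F$ with integral $y$ has this property. Hence $\F_K\subseteq\F$ is a valid relaxation. It is described by $NI\times(n+1)^{O(K)}$ variables and constraints.

\subsection{A lower bound on the gap}

We need the following estimate here and in Section~\ref{sec:FL}.

\begin{lemma}\label{lem:subset}
Suppose that a fraction $\pi$ of $r^3$ objects is marked, and let $r/2\le\ell\le r$. A uniformly random $\ell$-subset contains no marked object with probability at least $e^{-\pi\ell}-3/r$.
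\end{lemma}
\begin{proof}
Sampling with replacement changes the probability by at most $\ell^2/r^3\le1/r$. Moreover, $e^{-t}-(1-t/\ell)^\ell\le t^2e^{-t}/\ell\le2/r$ for $0\le t\le\ell$.
\end{proof}

The instances below are the usual subset instances for facility location, padded with free suppliers so that the strengthening has little effect.

\begin{proposition}\label{prop:gaplow}
For all $K\ge1$ and $\rho>1$, the gaps of $\F_K$ and $\F$ at spread $\rho$ are at least $\gamma(\rho)$.
\end{proposition}
\begin{proof}
Let $\gamma=\gamma(\rho)$, $\lambda=\gamma-1$ and $r>2K$. Take one period and $2r^3+1$ suppliers. The odd-numbered suppliers have transaction cost zero, and the even-numbered ones have transaction cost $\lambda/r^2$. For each set $A$ of $r$ even suppliers there is an item with price $1$ on $A$ and $\rho$ elsewhere. The demands are equal and sum to one. By Lemma~\ref{lem:subset} and \eqref{eq:min}, a plan with $\beta r^2$ even suppliers costs at least
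\[
1+\lambda\beta+(\rho-1)(e^{-\beta}-3/r)\ge\gamma^2-3(\rho-1)/r.
\]

Let $\xi=1-2K/r$. Set $y=1$ on odd suppliers and $y=1/r$ on even ones. Item $A$ buys $\xi/r$ from each member of $A$ and the rest from supplier $1$. This point costs $\gamma+2K(\rho-1)/r$.

To see that it lies in $\F_K$, take a frame and let $Z$ be the set of even suppliers that are the first or last element of a cell. Then $|Z|\le2K$. We use $|Z|+1$ points, which all agree with $y$ outside $Z$. For each $j\in Z$ there is a point of weight $1/r$, with $y_j=1$ and $y=0$ on $Z\setminus\{j\}$, in which item $A$ buys $\xi$ from $j$ if $j\in A$. The last point has weight $\pi=1-|Z|/r\ge\xi$ and $y=0$ on $Z$. In it, item $A$ buys $\xi/(r\pi)\le1/r$ from each member of $A\setminus Z$. In all these points, the remaining demand is bought from supplier $1$.

The points belong to $\F$ and average to $(x,y)$. Since the neighbors of an even supplier are odd, the first and last positive entries of $y$ in any cell equal one in each of them. Letting $r\to\infty$ gives the result.
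\end{proof}

\section{Rounding the skeleton formulation}\label{sec:round}

Subsection~\ref{sec:alg} describes a randomized rounding procedure, and Subsection~\ref{sec:analysis} bounds its cost. Subsection~\ref{sec:threshold} derives the threshold.

\subsection{The rounding procedure}\label{sec:alg}

Given $(x,y)\in\F$, assign to order $o$ the interval $Y_o=[\sum_{o'<o}y_{o'},\sum_{o'\le o}y_{o'})$. The \emph{mass} of a set of orders is the sum of their values $y_o$. For $\lambda>0$, the \emph{strata} are the intervals $[s/\lambda,(s+1)/\lambda)$, $s=0,1,\dots$ A \emph{stratified sample of rate $\lambda$} consists of one uniform point from each stratum, chosen independently. It \emph{selects} the orders whose intervals it hits.

\begin{lemma}\label{lem:strat}
Consider a stratified sample of rate $\lambda$ and a set $U\subseteq[0,\infty)$ of length $\ell$ that meets at most $s$ strata.
\begin{enumerate}[(a)]
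\item $U$ is hit with probability at most $\lambda\ell$, and is missed with probability at most $(1-\lambda\ell/s)^s\le e^{-\lambda\ell}$.
\item If $U$ is an interval $[a,a+\ell)$, it is missed with probability at most $(\max\{0,1-\lambda\ell/2\})^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The points of the strata hit $U$ independently, with probabilities that sum to $\lambda\ell$. Part (a) follows from the union bound and the inequality of arithmetic and geometric means. In (b), either $U$ contains a stratum and is always hit, or it meets at most two strata and (a) applies with $s=2$.
\end{proof}

For $\lambda>0$, define
\[
\eta=\frac{\lambda}{2+\lambda},\qquad K(\lambda)=\left\lceil1+\frac{4(2+\lambda)}{\lambda^2}\right\rceil .
\]
Let $K\ge K(\lambda)$ and $(x,y)\in\F_K$, and fix a solution of \eqref{S1}--\eqref{S5} for each frame. The procedure is as follows.
\begin{enumerate}
\item Draw a stratified sample of rate $\lambda$, and open the set $R$ of selected orders. The maximal runs of consecutive orders outside $R$ are called \emph{segments}.
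\item Split each segment into cells from left to right. Each cell starts with the next unassigned order, and is extended for as long as its mass stays at most $\eta$.
\item Treat the segments independently. If $\Phi$ is the family of cells of a segment, draw one skeleton $Q$ with probabilities $\zeta^{\Phi Q}$ and open its orders. In addition, open each order $o$ of the segment independently with probability $\bar y_o=\sum_{Q\not\ni o}y^{\Phi Q}_o$.
\end{enumerate}
By Lemma~\ref{lem:strat}(b), a segment has mass less than $2/\lambda$. Two consecutive cells have total mass greater than $\eta$. A segment therefore has at most $1+4/(\lambda\eta)\le K$ cells, so $\Phi$ is a frame and Step~3 is well defined.

\subsection{Analysis of the cost}\label{sec:analysis}

\begin{lemma}\label{lem:segment}
Condition on Step~1 and let $\sigma$ be a segment. Each $o\in\sigma$ is opened with probability at most $y_o$. For every demand point $w$ and every $A\subseteq\sigma$, the probability that no order of $A$ is opened is at most $\exp(-\sum_{o\in A}x_{wo})$.
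\end{lemma}
\begin{proof}
By \eqref{S1} and \eqref{S4}, $\Pr[o\in Q]+\bar y_o=y_o$, which gives the first claim. Let $h=\Pr[Q\cap A\neq\emptyset]$. Apply \eqref{S2} to the skeletons that meet $A$, and \eqref{S3} to the others. This gives $\sum_{o\in A}x_{wo}\le h+\sum_{o\in A}\bar y_o$. No order of $A$ is opened with probability $(1-h)\prod_{o\in A}(1-\bar y_o)\le\exp(-h-\sum_{o\in A}\bar y_o)$.
\end{proof}

The next lemma is the core of the analysis. A demand point has two independent sources of supply. The skeleton of its own segment reproduces its fractional cost, except for a possible surcharge $\Delta_w$. The other open orders give it a chance to avoid this surcharge, and that chance grows with the probability of the surcharge.

\begin{lemma}\label{lem:main}
Let $w$ be a demand point and $L_w=\sum_oc_{wo}x_{wo}$. There is a set $U\subseteq[0,n)$ of length one such that
\[
\E[V_w]\le p_w+(1+\lambda)(L_w-p_w)+\frac{\Delta_w}{e}\,\Pr[\text{the sample of Step 1 misses }U].
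\]
\end{lemma}
\begin{proof}
We omit the subscript $w$, except in $n_w$, and consider only eligible orders. Until the last part of the proof, condition on the sample of Step~1. Let $\sigma$ be the segment containing $n_w$, let $\Phi$ be its frame, and let $Q$ be its random skeleton. Let $C$ be the cell containing $n_w$. If $n_w\in R$, take instead $\sigma=Q=\emptyset$, $x^{\Phi Q}=x$ and $C=\{n_w\}$. Let $o_1$ be the first order of $C$.

\emph{Raising the costs in the last cell.} Put $\hat c_o=\max\{c_o,b_{o_1}\}$ and $\hat L=\sum_o\hat c_ox_o$. By \eqref{eq:struct}, $\hat c_o=c_o$ for $o\le o_1$. If $|C|=1$, then $\hat L=L$. Otherwise $\sum_{o\in C}x_o\le\eta$, so $\hat L-L\le\eta(b_{o_1}-p)$ and $L-p\ge(1-\eta)(b_{o_1}-p)$. In both cases,
\begin{equation}\label{eq:flat}
\hat L-p\le\frac{L-p}{1-\eta}=\Big(1+\frac\lambda2\Big)(L-p).
\end{equation}

\emph{The first source.} Let $V_1$ be the least unit cost of an eligible order in $R\cup Q$. By \eqref{S1} and \eqref{S2}, the numbers $x^{\Phi Q}_o$ form a joint distribution of $Q$ and an auxiliary eligible order $o$, with marginals $\zeta^{\Phi Q}$ and $x_o$. We claim that, for every pair of positive probability,
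\begin{equation}\label{eq:claim}
V_1\le\hat c_o\ \text{ if }o\in Q,\qquad V_1\le\hat c_o+\Delta\ \text{ if }o\notin Q.
\end{equation}
The first part is clear. For the second, there are three cases.
\begin{itemize}
\item If $o\notin\sigma$, some order of $R$ lies in $[o,n_w]$. By \eqref{eq:struct}, it costs at most $b_o+\Delta$.
\item If $o$ lies in a cell of $\Phi$ before $C$, then $o$ is not excluded, by \eqref{S3} and \eqref{S5}. So $Q$ has an order $o''\ge o$ in that cell. It is eligible and costs at most $b_o+\Delta$.
\item If $o\in\sigma\cap C$, then for the same reason $Q$ has an order $o'$ with $o_1\le o'\le o$. It is eligible and costs at most $b_{o_1}+\Delta$.
\end{itemize}
This proves \eqref{eq:claim}, and also shows that the plan is feasible. Define
\[
\bar x_o=\sum_{Q\not\ni o}x^{\Phi Q}_o,\qquad M=\sum_o\bar x_o,\qquad m(\tau)=\sum_{o:\,\hat c_o\le\tau}\bar x_o,\qquad\hat u(\tau)=\sum_{o:\,\hat c_o>\tau}x_o,
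\]
and $\delta(\tau)=m(\tau)-m(\tau-\Delta)$. Then \eqref{eq:claim} gives
\[
\Pr[V_1>\tau]\le\hat u(\tau)+\delta(\tau).
\]

\emph{The second source.} Let $V_2$ be the least unit cost of an eligible order that is opened by any choice other than the draw of $Q$, with $V_2=\infty$ if there is none. Then $V=\min\{V_1,V_2\}$, and $V_1$ and $V_2$ are independent given Step~1. We claim that $\Pr[V_2>\tau]\le e^{-m(\tau)}$. Let $A=\{o\le n_w:\hat c_o\le\tau\}$. If $A$ meets $R$, the probability is zero. Otherwise, apply Lemma~\ref{lem:segment} in every segment other than $\sigma$, where $\bar x_o=x_o$. Inside $\sigma$, use the independent openings and the inequality $\bar y_o\ge\bar x_o$. Multiplying these bounds proves the claim.

\emph{Combining the sources.} For fixed $\tau$ we have $0\le\delta\le m\le M$ and $M-m\le\hat u$. Since $me^{-m}\le1-e^{-m}$,
\[
\delta\,(e^{-m}-e^{-M})\le me^{-m}(M-m)\le(1-e^{-m})\,\hat u .
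\]
Rearranging, and writing $g(\tau)=e^{-M}\delta(\tau)$, we obtain
\begin{equation}\label{eq:tail}
\Pr[V>\tau]\le\big(\hat u(\tau)+\delta(\tau)\big)e^{-m(\tau)}\le\hat u(\tau)+g(\tau).
\end{equation}
Moreover,
\begin{equation}\label{eq:g}
0\le g(\tau)\le Me^{-M}\le\frac1e,\qquad\int_{-\infty}^{\infty}g(\tau)\,d\tau=\Delta Me^{-M}\le\frac\Delta e .
\end{equation}

\emph{Averaging over Step 1.} Let $U_o$ be the initial part of $Y_o$ of length $x_o$. Let $U=\bigcup_oU_o$ and $U(\tau)=\bigcup_{o:\,c_o>\tau}U_o$. These sets do not depend on the sample, $U$ has length one, and $\int_p^\infty|U(\tau)|\,d\tau=L-p$. If the sample hits $U\setminus U(\tau)$, then $V\le\tau$. Otherwise, it misses $U$ or hits $U(\tau)$. Hence \eqref{eq:tail} improves to
\[
\Pr[V>\tau]\le\hat u(\tau)+g(\tau)\big(\mathbf 1[U\text{ is missed}]+\mathbf 1[U(\tau)\text{ is hit}]\big).
\]
Integrate over $\tau\ge p$ and use \eqref{eq:flat} and \eqref{eq:g}. Given the sample, the expectation of $V-p$ is at most
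\[
\Big(1+\frac\lambda2\Big)(L-p)+\frac\Delta e\,\mathbf 1[U\text{ is missed}]+\frac1e\int_p^\infty\mathbf 1[U(\tau)\text{ is hit}]\,d\tau .
\]
By Lemma~\ref{lem:strat}(a), the last term has expectation at most $\lambda(L-p)/e$. The result follows, since $1/2+1/e<1$.
\end{proof}

\begin{theorem}\label{thm:round}
Let $\lambda>0$, $K\ge K(\lambda)$ and $(x,y)\in\F_K$. The procedure returns a feasible plan of expected cost at most
\begin{equation}\label{eq:bound}
(1+\lambda)\,z(x,y)-\lambda B+e^{-1-\lambda}D .
\end{equation}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:strat}(a) and~\ref{lem:segment}, order $o$ is opened with probability at most $(1+\lambda)y_o$. The probability in Lemma~\ref{lem:main} is at most $e^{-\lambda}$. Sum these bounds with weights $f_o$ and $d_w$.
\end{proof}

\subsection{The approximation threshold}\label{sec:threshold}

\begin{corollary}\label{cor:gap}
For every $\rho>1$ and $K\ge K(\gamma(\rho)-1)$, the gap of $\F_K$ at spread $\rho$ is exactly $\gamma(\rho)$.
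\end{corollary}
\begin{proof}
For $\lambda=\gamma(\rho)-1$ we have $e^{-1-\lambda}D\le e^{-1-\lambda}(\rho-1)B=\lambda B$. Thus \eqref{eq:bound} is at most $\gamma(\rho)z(x,y)$. The lower bound is Proposition~\ref{prop:gaplow}.
\end{proof}

It remains to remove the randomness and to handle the irrational rate $\gamma(\rho)-1$. As in \citet{HMM26}, a small gain in the analysis pays for the use of rational numbers.

\begin{theorem}\label{thm:main}
For every fixed rational $\rho>1$, the MIILSPSS with price spread at most $\rho$ has a deterministic polynomial-time $\gamma(\rho)$-approximation algorithm. No smaller constant is possible unless P $=$ NP.
\end{theorem}
\begin{proof}
The second statement is Proposition~\ref{prop:hard}. Let $\lambda=\gamma(\rho)-1$ and $s=\lceil\rho\rceil n$. By bisection, find a rational $\lambda'\in[\lambda-\lambda^2/(8s),\lambda]$. Since $s\ge\lambda$, we have $\lambda'\ge\lambda/2$. Minimize $z$ over $\F_K$ with the constant $K=K(\lambda/2)$, and apply the procedure with rate $\lambda'$. The interval $[0,n)$ meets at most $s$ strata, so the probability in Lemma~\ref{lem:main} is at most
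\[
(1-\lambda'/s)^s\le\exp\big(-\lambda'-\lambda'^2/(2s)\big)\le e^{-\lambda}.
\]
Since $\lambda'\le\lambda$ and $L_w\ge p_w$, the expected cost is still bounded by \eqref{eq:bound}, and hence by $\gamma(\rho)z^*$.

We now apply the method of conditional expectations. The random choices are the order selected by each stratum, followed by the skeletons and the independent openings. There are polynomially many choices, each with polynomially many outcomes and rational probabilities. The cost of a feasible plan is a constant plus a linear combination of polynomially many indicators of events ``no order of $A$ is opened''. Here $A$ is a single order or a set $\{o\le n_w:c_{wo}\le\tau\}$.

Given $R$, such an event has probability zero if $A$ meets $R$. Otherwise its probability is a product with one explicit factor for each segment, as in Lemma~\ref{lem:segment}, and this factor depends only on the segment. The segments are the runs between the orders selected by consecutive strata, with $0$ and $n+1$ as sentinels. The probability can therefore be computed by a dynamic program over the strata, whose state is the last selected order. The same holds after any initial choices are fixed. So we can fix the choices one at a time without increasing the expected cost.
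\end{proof}

The same derandomization applies to Theorem~\ref{thm:round} with any fixed rational $\lambda=\varepsilon$. For arbitrary prices, it gives a plan of cost at most $(1+\varepsilon)z^*+D/e$ in polynomial time.

\section{On the gap of the facility location formulation}\label{sec:FL}

Let $G(\rho)$ be the gap of $\F$ at spread $\rho$. By the equality of bounds shown by \citet{CMS21}, it is also the gap of their standard formulation with all $(l,S_j)$-inequalities.

\subsection{Upper bounds}

\begin{theorem}\label{thm:FLupper}
If $\rho\ge1+e^2$, then $G(\rho)=\gamma(\rho)$. If $1<\rho<1+e^2$, then
\[
\gamma(\rho)\le G(\rho)\le\bar\gamma(\rho):=1+\frac{\rho-1}{1+(\rho-1)(1-e^{-2})}.
\]
\end{theorem}
\begin{proof}
The lower bounds are Proposition~\ref{prop:gaplow}. Take $(x,y)\in\F$ and open only the orders selected by a stratified sample of rate $\gamma\ge2$. Fix a demand point, omit its subscript, and let $u(\tau)=\sum_{o:\,c_o>\tau}x_o$. By Lemma~\ref{lem:strat}(a) and convexity,
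\begin{equation}\label{eq:t1}
\Pr[V>\tau]\le e^{-\gamma(1-u(\tau))}\le e^{-\gamma}+u(\tau).
\end{equation}
The eligible orders with $b_o\le\tau-\Delta$ are consecutive, cost at most $\tau$, and have mass at least $1-u(\tau-\Delta)$. Since $\gamma\ge2$, Lemma~\ref{lem:strat}(b) gives
\begin{equation}\label{eq:t2}
\Pr[V>\tau]\le u(\tau-\Delta).
\end{equation}
Let $\tau^*\ge p$ be the least value with $u(\tau^*)\le e^{-\gamma}$. On $[p,\tau^*)$, the bound \eqref{eq:t1} is at most $2u(\tau)$. Use \eqref{eq:t1} on $[\tau^*,\tau^*+\Delta)$, and \eqref{eq:t2} beyond it. Integration yields $\E[V]\le p+2(L-p)+e^{-\gamma}\Delta$. The expected cost of the plan is thus at most
\begin{equation}\label{eq:strat}
\gamma\,z(x,y)-(\gamma-1)B+e^{-\gamma}D .
\end{equation}
If $\rho\ge1+e^2$, then $\gamma(\rho)\ge2$, and taking $\gamma=\gamma(\rho)$ proves the first claim.

For the second claim, consider also the points $\theta,\theta+1,\theta+2,\dots$ with $\theta$ uniform in $[0,1)$. They select order $o$ with probability $y_o$, and \eqref{eq:t2} still holds. The resulting plan has expected cost at most $z(x,y)+D$. Let $\pi=\bar\gamma(\rho)-1\in(0,1)$. Use \eqref{eq:strat} with $\gamma=2$ with probability $\pi$, and this second plan otherwise. The expected cost is at most
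\[
(1+\pi)z(x,y)-\pi B+(1-\pi+\pi e^{-2})D\le(1+\pi)z(x,y),
\]
because $\pi=(\rho-1)(1-\pi+\pi e^{-2})$.
\end{proof}

\subsection{The formulation misses the threshold for small spread}

We now show that the conflict between regular and independent choices cannot always be resolved within $\F$. All instances in this subsection have time-independent costs and prices in $\{1,\rho\}$.

Let $q\ge4$, let $r$ be a multiple of $q$, and let $m\ge q$. There are \emph{slots} $0,\dots,m+1$, and each supplier $j$ has a \emph{home slot} and a weight $\omega_j$:
\begin{itemize}
\item $m$ \emph{core} suppliers $j=1,\dots,m$ have home slot $j$ and weight $1/q$;
\item $r^3$ \emph{left} suppliers have home slot $0$ and weight $1/r$;
\item $r^3$ \emph{right} suppliers have home slot $m+1$ and weight $1/r$.
\end{itemize}
A \emph{test} is a set of suppliers of total weight one. Its \emph{window} is the range of slots from its first to its last home slot. The next lemma uses the minimax view of integrality gaps \citep{CV02}.

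\begin{lemma}\label{lem:minimax}
Suppose that $G(\rho)\le\gamma=\gamma(\rho)$. Then there is a random set $\Pi$ of supplier--slot pairs such that:
\begin{enumerate}[(a)]
\item the expected number of pairs with supplier $j$ is at most $\gamma\omega_j$;
\item almost surely, the window of every test contains a pair;
\item for every test $S$, the probability that its window contains no pair with a supplier in $S$ is at most $e^{-\gamma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For an integer $\Lambda\ge\rho$, place slot $s$ in period $t_s=1+\Lambda^{2(m+2)}-\Lambda^{2(m+2-s)}$, and let $NT=t_{m+1}$. For each test $S$ with window $[s_1,s_2]$, create an item whose only demand, $d_S$, is in period $t_{s_2}$. Its price is $1$ on $S$ and $\rho$ elsewhere, and its holding cost is $\Lambda^{-2(m+2-s_1)-1}$. Holding a unit from a slot of the window costs at most $1/\Lambda$. Holding it from an earlier slot costs at least $\Lambda-1/\Lambda$.

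Opening each supplier to the extent $\omega_j$ in its home slot gives a point of $\F$ of cost at most $\sum_jO_j\omega_j+(1+1/\Lambda)\sum_Sd_S$. Some optimal plan orders only in slots, since any other order can be postponed to the next slot. When all $d_S$ are positive, such a plan is feasible exactly if it uses slot $0$. Let $\mathcal P$ be the finite set of these plans, and let $N_j(\Pi)$ count the orders from supplier $j$ in $\Pi$. For all positive $(O,d)$, and by continuity for all nonnegative ones, the hypothesis gives
\[
\min_{\Pi\in\mathcal P}\ \sum_jO_j\big(N_j(\Pi)-\gamma\omega_j\big)+\sum_Sd_S\big(V_S(\Pi)-\gamma(1+1/\Lambda)\big)\le0 .
\]
By the minimax theorem, some distribution on $\mathcal P$ satisfies (a) and $\E[V_S]\le\gamma(1+1/\Lambda)$ for all $S$.

We always have $V_S\ge1$. In the event described in (c) we have $V_S\ge\rho$, and if the window is empty then $V_S\ge\Lambda$. The set $\mathcal P$ does not depend on $\Lambda$, so the distributions have a limit point as $\Lambda\to\infty$. This limit satisfies (a) and (b). It satisfies (c) because $(\gamma-1)/(\rho-1)=e^{-\gamma}$.
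\end{proof}

\begin{theorem}\label{thm:sep}
If $1<\rho<1+e^{5/4}/4$, then $G(\rho)>\gamma(\rho)$.
\end{theorem}
\begin{proof}
The condition on $\rho$ is equivalent to $\gamma=\gamma(\rho)<5/4$. Suppose that $G(\rho)\le\gamma$, and take $\Pi$ from Lemma~\ref{lem:minimax}. Put $a=\gamma/q$ and $\delta=q^{-3}$. We show that the distances between consecutive occupied slots are too short, on average, to span the horizon.

\emph{Small sets of core suppliers.} Let $\nu$ be the number of left suppliers used by $\Pi$, divided by $r^2$. By (a), $\E[\nu]\le\gamma$. Averaging (c) over all sets of $r$ left suppliers and applying Lemma~\ref{lem:subset} gives $\E[e^{-\nu}]\le e^{-\gamma}+3/r$. Hence $\E[\varphi(\nu)]\le3/r$, where
\[
\varphi(\nu)=e^{-\nu}-e^{-\gamma}+e^{-\gamma}(\nu-\gamma).
\]
This function is nonnegative, and strictly increasing on $[\gamma,\infty)$. Thus $\Pr[\nu>\gamma+\varepsilon]\le3/(r\varphi(\gamma+\varepsilon))$ for every $\varepsilon>0$.

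Let $A$ consist of one or two core suppliers, and let $E_A$ be the event that none of them is used in a slot up to $\max A$. Complete $A$ to a test with $r(1-|A|/q)$ random left suppliers. By (c) and Lemma~\ref{lem:subset}, $\E[\mathbf 1[E_A]\,e^{-\nu(1-|A|/q)}]\le e^{-\gamma}+3/r$. Therefore
\[
\Pr[E_A]\le\frac{3}{r\varphi(\gamma+\varepsilon)}+e^{(\gamma+\varepsilon)(1-|A|/q)}\Big(e^{-\gamma}+\frac3r\Big).
\]
Choose $\varepsilon$ small and then $r$ large, both depending only on $q$ and $\gamma$, so that the right-hand side is at most $e^{-a|A|}+\delta$. The same argument applies with right suppliers and the slots from $\min A$ onwards.

Consequently, core supplier $j$ is used in a slot $\le j$ with probability at least $a-a^2/2-\delta$, and likewise in a slot $\ge j$. The sum of these two indicators is at most $N_j+\mathbf 1[(j,j)\in\Pi]$, and $\E[N_j]\le a$. Hence
\begin{equation}\label{eq:stray}
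\E\big[N_j-\mathbf 1[(j,j)\in\Pi]\big]\le a^2+2\delta .
\end{equation}
Of two distinct core suppliers, at least one is used with probability at least $2a-2a^2-\delta$. Hence
\begin{equation}\label{eq:pair}
\Pr[\text{both are used}]\le2a^2+\delta .
\end{equation}

\emph{Counting.} Call a pair of $\Pi$ \emph{stray} unless it is a core supplier in its home slot. By (a) and \eqref{eq:stray}, $\E|\Pi|\le ma+2\gamma r^2$, and the expected number of stray pairs is at most $m(a^2+2\delta)+2\gamma r^2$.

Consider the distances between consecutive occupied slots among $1,\dots,m$. Any $q$ consecutive core suppliers form a test. By (b), each distance is therefore at most $q$, and the distances sum to at least $m-2q$. Let $\theta=q(1-1/(2\gamma))$, and bound each distance $\ell$ by $\theta+\max\{0,\ell-\theta\}$. There are at most $|\Pi|$ distances. For each of them, either an end slot contains a stray pair, or both end slots are used by their own core suppliers. A stray pair accounts for at most two distances of the first kind. For each $\ell$, the expected number of distances of the second kind that equal $\ell$ is at most $m(2a^2+\delta)$, by \eqref{eq:pair}.

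Take expectations, divide by $m$, and let $m\to\infty$ with $q$ and $r$ fixed. This gives
\[
1\le\theta a+2q(a^2+2\delta)+(2a^2+\delta)\frac{(q-\theta+1)^2}{2}.
\]
As $q\to\infty$, the three terms tend to $\gamma-1/2$, $0$ and $1/4$. Thus $\gamma\ge5/4$, a contradiction.
\end{proof}

\section{Final conclusions}\label{sec:concl}

We determined the approximation threshold of the MIILSPSS for every fixed price spread, and found that it is the same for arbitrary horizons as for one period. The facility location formulation attains the threshold when the spread is large. When the spread is small it does not, and the skeleton formulation makes up the difference. For $\rho=2.5$, which covers prices in $[20,50]$, the threshold is $1.378\ldots$, and the gap of the facility location formulation lies between this value and $1.654$.

These are worst-case results. The skeleton formulation is too large for direct use, since our analysis requires $K\ge68$ for $\rho=2.5$. It would be useful to know whether frames with one or two cells give effective cutting planes. The exact value of $G(\rho)$ for $\rho<1+e^2$ remains open, as does the smallest spread at which $G(\rho)=\gamma(\rho)$.

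\end{document}
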